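# Minimax Regret for Multi-scale Expert Problems with Arbitrary Reward Ranges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider prediction with expert advice when expert $i$ earns rewards in its own known interval $[L_i,U_i]$. Yang, Chen, Hajiesmaili, Herbster and Towsley bounded the regret of hierarchical algorithms for this problem and asked for a tight lower bound and an optimal algorithm. We give both, for every family of intervals and every horizon. The regret of our algorithm is within a universal constant factor of the minimax value. Its bound has two main terms, one for the expert with the largest upper bound and one for the remaining experts. Whenever either term dominates the bound, the algorithm also attains the optimal leading constant. For unequal lower bounds, the improvement over the hierarchical guarantee can be polynomial in the ratio of the ranges, whichever tree is used.

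**Key Words:** multi-scale online learning, expert problem, minimax regret

## 1 INTRODUCTION

In the Hedge problem, a learner repeatedly picks one of $K$ experts and then sees the rewards of all of them. For rewards in $[0,1]$, the minimax regret over $T$ rounds is asymptotic to $\sqrt{(T/2)\ln K}$ as $T$ and then $K$ grow [2]. In pricing and portfolio selection, the rewards of different experts have very different ranges, and the natural question is what replaces this formula.

Yang et al. [17] study two models. In MSHedge-U, expert $i$ has range $[0,U_i]$. In MSHedge-LU, it has an arbitrary range $[L_i,U_i]$. Their main theorems bound the regret by a sum along a path in a tree of experts. They leave open the optimal regret in general, as well as the design of one algorithm that suits both uniform and non-uniform ranges. We address both questions in the more general model.

### 1.1 Contributions

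*An algorithm without a tree.* Our algorithm, Clear, gives each expert an account. In every round, the accounts bet that their experts will earn more than a common price. The price is set so that the bets fit into a probability distribution, and an expert whose upper bound lies below the price does not bet.

*Matching regret bounds.* In §2.2 we define three explicit functions $H_T,\Gamma_T,W_T$ of the intervals and the horizon. We prove that the minimax regret $V_T$ satisfies

$$\max\{H_T,\ \Gamma_T-5W_T,\ W_T/4\}\ \le\ V_T\ \le\ H_T+\Gamma_T+4W_T,$$

and that Clear achieves the upper bound (Theorems 1–3). No relation among $K$, $T$ and the ranges is assumed. The two sides differ by a factor of at most 38, and the main terms $H_T$ and $\Gamma_T$ have coefficient one on both sides.

*Consequences for the two models.* For MSHedge-U we obtain the optimal order at every horizon, together with optimal leading constants. For MSHedge-LU we show that the effective scale of an expert is a geometric mean of two lengths, which can be far below the width of its range. On the instances of Example 2, the regret is $O(\sqrt{MT})$, while the bound of [17] is $\Omega(M\sqrt T)$ for every tree.

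## 2 THE MULTI-SCALE EXPERT PROBLEM

### 2.1 The model

The learner knows $T$ and the intervals, which satisfy $L_i<U_i$. In round $t$ it draws an expert from a distribution $p_t$ and then observes $x_t\in\prod_i[L_i,U_i]$. The regret and the minimax regret are

$$R_T=\max_i\sum_{t=1}^T x_t(i)-\sum_{t=1}^T\langle p_t,x_t\rangle,\qquad V_T=\inf_{\text{learner}}\ \sup_{x_1,\dots,x_T}R_T.$$

Let $\ell=\max_iL_i$, and fix an expert $a$ with $L_a=\ell$, which we call the *anchor*. An expert with $U_i\le\ell$ never beats the anchor. Deleting it leaves $V_T$ unchanged, since any probability placed on it can be moved to the anchor. If only one expert remains, then $V_T=0$. We therefore assume

$$K\ge2,\qquad U_1\ge U_2\ge\dots\ge U_K>\ell.$$

We write $y^+=\max\{y,0\}$, and $\asymp$ denotes equality up to universal constant factors.

### 2.2 Three quantities that govern the regret

For each expert, set

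$$A_i=\min\{U_i,U_2\}-L_i,\qquad B_i=U_i-\ell,\qquad w_i=\min\{TA_i,\ TB_i,\ \sqrt{TA_iB_i}\}.$$

Here $B_i$ is the most that expert $i$ can earn above the reward guaranteed by the anchor. For $i\ge2$, $A_i$ is the width of its range, and $A_i\ge B_i$.

Let $S^{(i)}_n$ be a sum of $n$ independent mean-zero variables with values in $\{-A_i,B_i\}$. For $\mu\in[L_i,U_i]$, let $P_{i,\mu}$ be the law on $\{L_i,U_i\}$ with mean $\mu$. Write $\mathrm{kl}_i(y,\mu)=\mathrm{KL}(P_{i,y}\|P_{i,\mu})$, and for $i\ge2$ and $c\ge0$ define

$$\rho_i(c)=\max\{T(y-\mu):\ \ell\le\mu\le y\le U_i,\ \ T\,\mathrm{kl}_i(y,\mu)\le c\}.$$

Informally, $\rho_i(c)$ is the largest excess over its mean that expert $i$ can accumulate with probability $e^{-c}$.

**Definition 1.** With $G$ ranging over the nonempty subsets of $\{2,\dots,K\}$, let

$$H_T=\mathbb E\big(S_T^{(1)}\big)^+,\qquad \Gamma_T=\max_G\min_{i\in G}\rho_i\big(\ln(|G|+1)\big),\qquad W_T=\max_{i\ge2}w_i.$$

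**Lemma 1.** *(a) For every $i$, $\ w_i/4\le\mathbb E(S_T^{(i)})^+\le w_i$.*

*(b) For $i\ge2$, the function $\rho_i$ is concave and nondecreasing, and*

$$\tfrac12\min\{TB_i,\sqrt{TA_iB_ic}\}\le\rho_i(c)\le\min\{TB_i,\sqrt{2TA_iB_ic}\}.$$

*In particular, $\rho_i(c)\le W_T\sqrt{2c}$ for $c\ge1/2$, and $W_T\le2.5\,\Gamma_T$.*

All proofs are in the appendix.

### 2.3 The state-of-the-art results

The DRate algorithms of [17] use a binary tree whose nodes are sets of experts. With tuned learning rates, Theorems 1 and 4 of that paper lead to the guarantee

$$\sum_v\Big(\sqrt{2\hat U_{v_l}\hat U_{v_r}T}+\hat U_{v_r}\sqrt T\Big)+\hat U_{v^*}\sqrt{T\log|v^*|},\tag{1}$$

stated there as Corollaries 1 and 3. The sum runs over the internal nodes above the leaf $v^*$ that contains the best expert. The number $\hat U_v$ is the largest upper bound in $v$ minus the smallest lower bound in its parent, and children are labelled so that $\hat U_{v_l}\ge\hat U_{v_r}$. The lower bounds in [17] concern MSHedge-U only.

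For ranges $[0,U_i]$, Bubeck et al. [1] obtain regret $O(U_i\sqrt{T\log(KT)})$ against expert $i$. Other multi-scale algorithms [5, 7, 8, 16] refine the logarithm or adapt to easy data. In their range-based form, all these bounds are at least of order $(U_i-L_i)\sqrt T$ against expert $i$. For general known intervals, Cesa-Bianchi and Shamir [4, Corollary 2] obtain $O(\max_i(U_i-L_i)\sqrt{T\log K})$. Their lower bound chooses the positions of the intervals, so it does not determine the value of a given instance.

## 3 THE CLEAR ALGORITHM

In round $t$, Clear chooses a *price* $\mu_t\in[\ell,U_2]$ and *stakes* $q_t(i)\ge0$. It tracks an account $Z_t(i)$ and an excess reward $Y_t(i)$ for each expert:

$$Z_t(i)=Z_{t-1}(i)+q_t(i)\big(x_t(i)-\mu_t\big),\qquad Y_t(i)=\sum_{s\le t}\big(x_s(i)-\mu_s\big).\tag{2}$$

The stakes are designed so that each account stays nonnegative and never falls far below the corresponding excess reward.

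### 3.1 Stakes

For expert 1, let $f_t(y)=\mathbb E(y+S^{(1)}_{T-t})^+$ and set

$$q_t(1)=\frac{f_t(Y_{t-1}(1)+B_1)-f_t(Y_{t-1}(1)-A_1)}{A_1+B_1}.\tag{3}$$

Since $f_t$ is nondecreasing and 1-Lipschitz, $q_t(1)\in[0,1]$.

Each expert $i\ge2$ has a learning rate $\eta_i>0$. Its *demand* at price $\mu\ge\ell$ is

$$d_{t,i}(\mu)=\frac{Z_{t-1}(i)}{\mu-\theta_i},\qquad\text{where }\ \theta_i=L_i-\frac{A_i}{e^{\eta_iA_i}-1}<L_i.$$

### 3.2 The price

Let $F_t(\mu)=\sum_{i\ge2:\,U_i>\mu}d_{t,i}(\mu)$.

**Algorithm 1** (Clear, round $t$)

1. Compute $q_t(1)$ from (3).
2. Let $\mu_t$ be the smallest $\mu\in[\ell,U_2]$ with $F_t(\mu)\le1-q_t(1)$.
3. For $i\ge2$, set $q_t(i)=d_{t,i}(\mu_t)$ if $U_i>\mu_t$, and $q_t(i)=0$ if $U_i<\mu_t$.
4. If $\mu_t>\ell$, give the experts $i\ge2$ with $U_i=\mu_t$ stakes in $[0,d_{t,i}(\mu_t)]$ so that $\sum_iq_t(i)=1$.
5. Obtain $p_t$ from $q_t$ by adding the mass $1-\sum_iq_t(i)$ to the anchor.
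6. Play $p_t$, observe $x_t$, and update by (2).

The round is well defined whenever $Z_{t-1}(i)>0$ for all $i\ge2$, which Proposition 1 establishes inductively. Indeed, $F_t$ is then nonincreasing and right-continuous with $F_t(U_2)=0$, so $\mu_t$ exists. If $\mu_t>\ell$, minimality gives

$$F_t(\mu_t)\le1-q_t(1)\le F_t(\mu_t-)=F_t(\mu_t)+\sum_{i\ge2:\,U_i=\mu_t}d_{t,i}(\mu_t),$$

so step 4 is feasible. If $\mu_t=\ell$, no expert has $U_i=\mu_t$.

A round requires two binomial expectations and one monotone scalar search, in which each evaluation of $F_t$ takes $O(K)$ operations.

### 3.3 Learning rates and initial accounts

We first rank the experts $2,\dots,K$. For $k=K,K-1,\dots,2$, choose an unranked expert $i$ that minimizes $\rho_i(\ln k)$, and set $k_i=k$ and $c_i=\ln k$. At that step $k-1$ experts are unranked, so Definition 1 gives

$$\rho_i(c_i)\le\Gamma_T.\tag{4}$$

Conversely, every set $G$ contains an expert of rank at least $|G|+1$. Hence $\Gamma_T=\max_i\rho_i(c_i)$, and $O(K^2)$ evaluations of the functions $\rho_i$ suffice to compute it.

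Next define

$$\psi_i(\eta)=\max_{\mu\in[\ell,U_i]}\ln\mathbb E_{x\sim P_{i,\mu}}e^{\eta(x-\mu)}\ \ge0.$$

Let $\eta_i$ minimize $(c_i+T\psi_i(\eta))/\eta$ over the interval $\sqrt{c_i/2}\le\eta W_T\le c_i$, which is nonempty because $c_i\ge\ln2>1/2$. The initial accounts are

$$Z_0(1)=H_T,\qquad Z_0(i)=\frac1{e\,\eta_ik_ic_i}\quad(i\ge2).$$

## 4 REGRET ANALYSIS FOR CLEAR

### 4.1 Main results and remarks

The first step reduces the regret to a question about each account separately.

**Lemma 2.** *If all accounts are nonnegative at time $t$, then*

$$R_t\le\sum_jZ_0(j)+\max_i\big(Y_t(i)-Z_t(i)\big).$$

**Proposition 1.** *(Growth of the Accounts) For all $0\le t\le T$, we have $Z_t(1)\ge Y_t(1)^+$, and for $i\ge2$,*

$$Z_t(i)\ge Z_0(i)\exp\big(\eta_iY_t(i)-t\psi_i(\eta_i)\big).$$

**Proposition 2.** *(Quality of the Learning Rates) For $i\ge2$,*

$$\frac{c_i+T\psi_i(\eta_i)}{\eta_i}\le\Gamma_T+W_T.$$

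Together these give our upper bound.

**Theorem 1.** *(Regret of Clear) For every instance, every reward sequence and every $t\le T$,*

$$R_t\le H_T+\Gamma_T+4W_T.$$

The next two theorems show that each term is necessary.

**Theorem 2.** *For every instance and horizon, $V_T\ge\max\{H_T,\ W_T/4\}$.*

**Theorem 3.** *For every instance and horizon, $V_T\ge\Gamma_T-5W_T$.*

**Remark 1.** *(The Common Mean)* The definition of $\rho_i$ lets each expert use its own most favourable mean. An adversary cannot do this directly, because the learner would follow the expert with the largest mean. The main step in Theorem 3 shows that, at a cost of $W_T$, the means in a set $G$ can be rounded to $O(\sqrt{\ln|G|})$ values. This number does not depend on $T$ or on the ranges.

**Remark 2.** *(Adversaries)* Theorem 1 holds for each sequence, and therefore against adaptive adversaries. Theorems 2 and 3 use i.i.d. reward vectors.

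### 4.2 The minimax regret

**Corollary 1.** *(Optimality of Clear)*

*(a) The regret of Clear is at most $38V_T$, and*

$$V_T\asymp\min\{TA_1,TB_1,\sqrt{TA_1B_1}\}+\max_G\min_{i\in G}\min\Big\{TB_i,\sqrt{TA_iB_i\ln(|G|+1)}\Big\}.$$

*(b) Consider any sequence of instances and horizons. If $H_T+W_T=o(\Gamma_T)$, then $V_T\sim\Gamma_T$. If $\Gamma_T=o(H_T)$, then $V_T\sim H_T$. In both cases, the worst-case regret of Clear is $(1+o(1))V_T$.*

*(c) Restarting Clear with horizons $1,2,4,\dots$ gives regret $O(V_T)$ for all $T$ simultaneously, with a universal constant.*

The main terms simplify for long horizons. For $i\ge2$, let

$$\sigma_i^2=\max_{z\in[\ell,U_i]}(z-L_i)(U_i-z),$$

and let $\sigma_{(2)}\ge\dots\ge\sigma_{(K)}$ be the numbers $\sigma_i$ in decreasing order.

**Corollary 2.** *(Long Horizons) We always have $W_T\le2\sigma_{(2)}\sqrt T$. For fixed intervals and $T\to\infty$,*

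$$H_T\sim\sqrt{\frac{A_1B_1T}{2\pi}},\qquad\Gamma_T\sim\max_{2\le k\le K}\sigma_{(k)}\sqrt{2T\ln k}.$$

## 5 CONSEQUENCES FOR THE TWO MODELS

### 5.1 Non-uniform upper bounds

**Corollary 3.** *(MSHedge-U) If all $L_i=0$, then for all $K$ and $T$,*

$$V_T\asymp\min\{U_2T,\sqrt{U_1U_2T}\}+\max_{k\ge2}U_k\min\{T,\sqrt{T\ln k}\},$$

*and Clear satisfies*

$$R_T\le\tfrac12\sqrt{U_1U_2T}+\max_{k\ge2}U_k\sqrt{(T/2)\ln k}+4U_2\sqrt T.$$

**Example 1.** As in [17, Example 1], let $U_1=U\ge1$ and $U_2=\dots=U_K=1$. As $T\to\infty$, every limit point of $V_T/\sqrt T$ lies between

$$\max\Big\{\sqrt{\tfrac U{2\pi}},\ \sqrt{\tfrac{\ln K}2}-5\Big\}\qquad\text{and}\qquad\sqrt{\tfrac U{2\pi}}+\sqrt{\tfrac{\ln K}2}+4.$$

When $U\gg\ln K$, the term $\sqrt{2UT}$ in (1) is thus asymptotically $2\sqrt\pi$ times the true value. When $U=1$, the same algorithm attains the classical optimal constant as $K\to\infty$.

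**Remark 3.** *(Comparison with DRate-U)* For long horizons, the order in Corollary 3 can also be assembled from ingredients in [17], although this is not observed there. One combines the two lower bounds of that paper with (1), using a tree that splits off expert 1 and then the dyadic classes of the $U_i$ in decreasing order. In MSHedge-U, our gain consists of the leading constants and the coverage of all horizons. In MSHedge-LU, no choice of tree makes (1) optimal in order, as we show next.

### 5.2 Non-uniform upper and lower bounds

**Example 2.** Let $M\ge\max\{1,\ln K\}$. Give all experts the upper bound $M+1$, and set $L_1=M$ and $L_k=M-M/\log_2k$ for $k\ge2$. Then $A_1=1$ and all $B_k=1$. For $k\ge2$, the widths $A_k$ decrease, and $A_k\ln k=\ln k+M\ln2\asymp M$. Corollary 1 gives

$$V_T\asymp\min\{T,\sqrt{MT}\},$$

uniformly in $K$.

Since $L_2=0$, the root of any tree contributes $\Omega(M\sqrt T)$ to (1), whichever expert is best. The range-based bounds of [1, 4, 5, 7, 8, 16] are also $\Omega(M\sqrt T)$ against expert 2. These guarantees exceed ours by a factor of order at least $\sqrt M$.

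Data-dependent bounds can exploit some of the asymmetry in this example. The small-loss bound for Hedge [9] gives $O(\sqrt{MT\ln K}+M\ln K)$, which still loses a factor of order at least $\sqrt{\ln K}$.

These comparisons concern worst-case guarantees. Expert-specific and data-dependent bounds can be smaller than $V_T$ on particular sequences.

## 6 RELATED WORK

### 6.1 Experts with generalized reward ranges

The closest work is [17], which identified the rate $\sqrt{U_1U_2T}$ for two experts. Multi-scale learning originates in [1, 8], and normalizing expert-specific updates through a scalar search already appears in [1]. Redirecting probability from dominated experts to a reference expert is used in [4]. We know of no earlier characterization of $V_T$ for arbitrary intervals, even up to constants.

### 6.2 Origins of the techniques

The stake (3) is Cover's random-walk strategy [6] with asymmetric steps. Separate accounts for the experts come from coin betting [7, 15], and linear updates with expert-specific rates come from the Prod family [3, 10]. Proposition 1 uses Hoeffding's chord bound [12]. Lemma 2 is an online counterpart of the Lai–Robbins bound on an expected maximum [13].

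Lower bounds from independent random rewards are classical [2, 14], as is the change of measure in §A.7. What we add is the price rule, under which experts withdraw at their upper bounds, the tuning through $\rho_i$, and the rounding argument that yields a common mean.

## 7 CONCLUDING REMARKS

We determined the minimax regret of the multi-scale expert problem up to a universal factor for all intervals and horizons. We also found the leading constant whenever one of the two main terms dominates, and a single algorithm achieves all of these rates.

We do not identify the leading constant when $H_T$ and $\Gamma_T$ are comparable, or when $W_T$ is comparable to $V_T$. The latter case includes the classical game with a fixed number of experts, whose exact solution is a separate problem [11]. Bandit feedback is not treated here.

## A SUPPLEMENTARY PROOFS

We drop the subscript $T$ from $H,\Gamma,W$ and write $v_i(z)=(z-L_i)(U_i-z)$, the variance of $P_{i,z}$. The function $\mathrm{kl}_i$ is jointly convex and lower semicontinuous. Its derivative in $\mu$ is $(\mu-y)/v_i(\mu)$, so for $\Delta\ge0$,

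$$\mathrm{kl}_i(\mu+\Delta,\mu)=\int_0^\Delta\frac{\Delta-z}{v_i(\mu+z)}\,dz.\tag{5}$$

For $i\ge2$, we have $v_i\le A_iB_i$ on $[\ell,U_i]$, and $v_i\le A_i^2/4$ everywhere.

### A.1 A proof of Lemma 1

(a) Omit the index $i$, and let $S=S_T$ and $m=\max\{A,B\}$. One step has variance $AB$ and fourth moment at most $ABm^2$. Thus $\mathbb ES^2=TAB$ and $\mathbb ES^4\le TAB(m^2+3TAB)$. Hölder's inequality gives

$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac{TAB}{2\max\{m,\sqrt{TAB}\}}=\frac w2.$$

Since $S$ is centred, $\mathbb ES^+=\mathbb E(-S)^+=\frac12\mathbb E|S|$, which proves the lower bound. These three expressions are at most $TB$, $TA$ and $\frac12\sqrt{TAB}$ respectively, which proves the upper bound.

(b) Monotonicity is immediate, and concavity follows from the joint convexity of $\mathrm{kl}_i$. Every feasible pair has $y-\mu\le B_i$ and, by (5), $\mathrm{kl}_i(y,\mu)\ge(y-\mu)^2/(2A_iB_i)$. This gives the upper bound.

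For the lower bound, take $\mu=(\ell+U_i)/2$, so that $v_i(\mu)\ge A_iB_i/4$. Let $y=\mu+\frac12\min\{B_i,\sqrt{A_iB_ic/T}\}\le U_i$. Bounding KL by the $\chi^2$ divergence gives $\mathrm{kl}_i(y,\mu)\le(y-\mu)^2/v_i(\mu)\le c/T$.

Finally, $w_i=\min\{TB_i,\sqrt{TA_iB_i}\}$ for $i\ge2$. Hence $\rho_i(c)\le w_i\sqrt{2c}$ when $2c\ge1$, and singleton sets $G$ give $\Gamma\ge\frac12\sqrt{\ln2}\,W\ge0.4W$. ∎

### A.2 A proof of Lemma 2

Step 5 adds mass only when $\mu_s=\ell$, and in that case $x_s(a)-\mu_s\ge0$. Therefore

$$\sum_j\big(Z_s(j)-Z_{s-1}(j)\big)=\sum_jq_s(j)(x_s(j)-\mu_s)\le\langle p_s,x_s\rangle-\mu_s.$$

Sum over $s\le t$ and discard all final accounts except the $i$-th. This gives

$$\sum_{s\le t}\big(\langle p_s,x_s\rangle-\mu_s\big)\ge Z_t(i)-\sum_jZ_0(j).$$

The regret against expert $i$ equals $Y_t(i)$ minus the left-hand side. ∎

### A.3 A proof of Proposition 1

*Expert 1.* We show by induction that $Z_t(1)\ge f_t(Y_t(1))$. Equality holds at $t=0$. Let $y=Y_{t-1}(1)$ and $z=x_t(1)-\mu_t$. Since $\mu_t\in[\ell,U_2]$, we have $z\in[-A_1,B_1]$.

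The chord of the convex function $f_t(y+\cdot)$ over this interval has slope $q_t(1)$. Its value at zero is

$$\frac{B_1f_t(y-A_1)+A_1f_t(y+B_1)}{A_1+B_1}=f_{t-1}(y).$$

Hence $f_t(y+z)\le f_{t-1}(y)+q_t(1)z\le Z_t(1)$. Jensen's inequality gives $f_t(Y_t(1))\ge Y_t(1)^+$.

*Experts $i\ge2$.* Write $x=x_t(i)$ and $\mu=\mu_t$, and assume $Z_{t-1}(i)>0$. It suffices to prove

$$Z_t(i)/Z_{t-1}(i)\ge\exp\big(\eta_i(x-\mu)-\psi_i(\eta_i)\big).\tag{6}$$

If $U_i<\mu$, the left-hand side is 1 and the exponent is negative.

Suppose $U_i\ge\mu$. Then $q_t(i)(x-\mu)\ge d_{t,i}(\mu)(x-\mu)$. This is an equality if $U_i>\mu$. If $U_i=\mu$, it follows from $q_t(i)\le d_{t,i}(\mu)$ and $x\le\mu$. Consequently

$$\frac{Z_t(i)}{Z_{t-1}(i)}\ge\frac{x-\theta_i}{\mu-\theta_i}=\frac{h(x)}{h(\mu)},$$

where $h$ is the affine function that agrees with $z\mapsto e^{\eta_iz}$ at $L_i$ and $U_i$. The equality holds because $\theta_i$ is the root of $h$.

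By convexity, $h(x)\ge e^{\eta_ix}$. Since $\mu\in[\ell,U_i]$, we also have $h(\mu)=\mathbb E_{z\sim P_{i,\mu}}e^{\eta_iz}\le e^{\eta_i\mu+\psi_i(\eta_i)}$. This proves (6). ∎

### A.4 A proof of Proposition 2

Let $c=c_i$, and let $g$ be a supergradient of $\rho_i$ at $c$. By Lemma 1(b),

$$0\le g\le\rho_i(c)/c\le W\sqrt{2/c}.$$

Define $\eta$ by $1/\eta=\max\{g,W/c\}$. Since $c>1/2$, this $\eta$ lies in the interval over which $\eta_i$ is optimized.

Fix $\mu\in[\ell,U_i]$. Tilting $P_{i,\mu}$ by $e^{\eta x}$ gives a law $P_{i,y}$ with $y\ge\mu$, and

$$\ln\mathbb E_{P_{i,\mu}}e^{\eta(x-\mu)}=\eta(y-\mu)-\mathrm{kl}_i(y,\mu).$$

With $c'=T\,\mathrm{kl}_i(y,\mu)$, it follows that

$$\frac T\eta\ln\mathbb E_{P_{i,\mu}}e^{\eta(x-\mu)}\le\rho_i(c')-\frac{c'}\eta\le\rho_i(c')-gc'\le\rho_i(c)-gc.$$

Maximizing over $\mu$ and using (4), we get

$$\frac{c+T\psi_i(\eta)}\eta\le\rho_i(c)+c\Big(\frac1\eta-g\Big)\le\Gamma+W.$$

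The minimizer $\eta_i$ does at least as well. ∎

### A.5 A proof of Theorem 1

By Proposition 1, all accounts are nonnegative and $Y_t(1)-Z_t(1)\le0$. For $i\ge2$, put $z=\eta_iY_t(i)-T\psi_i(\eta_i)-c_i-\ln c_i$. The same proposition gives $Z_t(i)\ge e^{z-1}/\eta_i\ge z/\eta_i$.

Now apply Proposition 2, together with $1/\eta_i\le W\sqrt{2/c_i}$ and $(\ln c)^+/\sqrt c\le2/e$:

$$Y_t(i)-Z_t(i)\le\frac{c_i+T\psi_i(\eta_i)}{\eta_i}+\frac{\ln c_i}{\eta_i}\le\Gamma+W+\frac{2\sqrt2}eW\le\Gamma+2.05W.$$

The ranks are distinct, so comparison with an integral yields

$$\sum_{i\ge2}Z_0(i)\le\frac{\sqrt2W}e\sum_{k\ge2}\frac1{k(\ln k)^{3/2}}\le\frac{\sqrt2W}e\Big(\frac1{2(\ln2)^{3/2}}+\frac2{\sqrt{\ln2}}\Big)\le1.71W.$$

Lemma 2 gives $R_t\le H+\Gamma+3.76W$. ∎

### A.6 A proof of Theorem 2

Suppose the reward vectors are i.i.d. and every coordinate has mean at most $\mu$. Then every learner earns at most $T\mu$ in expectation, so

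$$V_T\ge\mathbb E\max_i\sum_{t=1}^Tx_t(i)-T\mu.\tag{7}$$

Fix $i$ and let $u=\min\{U_i,U_2\}$. Take $j=2$ if $i=1$, and $j=1$ otherwise. In both cases $[\ell,u]\subseteq[L_j,U_j]$. In each round, independently, let

$$(x_t(i),x_t(j))=\begin{cases}(L_i,u)&\text{with probability }B_i/(A_i+B_i),\\(U_i,\ell)&\text{otherwise.}\end{cases}$$

All other experts receive their lower bounds.

The difference $x_t(i)-x_t(j)$ has mean zero and takes values in $\{-A_i,B_i\}$. Experts $i$ and $j$ therefore share a mean $\mu\ge\ell$, and (7) gives $V_T\ge\mathbb E(S^{(i)}_T)^+$. The case $i=1$ gives $V_T\ge H$. The cases $i\ge2$ and Lemma 1(a) give $V_T\ge W/4$. ∎

### A.7 A proof of Theorem 3

We may assume $\Gamma>5W$. A common translation of all intervals changes none of the quantities involved, so we also assume $\ell=0$.

Let $G$ attain the maximum in Definition 1, and put

$$c=\ln(|G|+1),\qquad s=\sqrt{c/2}.$$

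Lemma 1(b) gives $\Gamma\le2sW$, so $s>5/2$. For $i\in G$, it also gives $TB_i\ge\Gamma>w_i$. Hence $w_i=\sqrt{TA_iB_i}$, and

$$TB_i^2\le TA_iB_i\le W^2\qquad(i\in G).\tag{8}$$

**Part I: Find a common mean.** Let $\Delta=\Gamma/T$. For each $i\in G$ we have $\rho_i(c)\ge\Gamma$. Since (5) is nondecreasing in $\Delta$, there is $\mu_i\in[0,U_i-\Delta]$ with

$$T\,\mathrm{kl}_i(\mu_i+\Delta,\mu_i)\le c.$$

The function $v_i$ decreases to the right of $(L_i+U_i)/2$. By (5), we may therefore move $\mu_i$ to the left if necessary and assume $\mu_i\le\max\{0,(L_i+U_i)/2\}$. Set

$$\varepsilon=W/\Gamma,\qquad\delta=W/(2s\sqrt T).$$

Suppose $\mu_i>0$, so that $\mu_i\le(L_i+U_i)/2$. Since $L_i\le0$ and $U_i=B_i$, (8) gives $\mu_i\le B_i/2\le s\delta$. Moreover, (5) and $v_i\le A_i^2/4$ give $2s^2=c\ge2\Gamma^2/(TA_i^2)$. Thus

$$U_i-\mu_i\ge\frac{A_i}2\ge\frac\Gamma{2s\sqrt T}=\frac\delta\varepsilon.\tag{9}$$

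For every $i\in G$, round $\mu_i$ up to $\mu_i'=\delta\lceil\mu_i/\delta\rceil$. These numbers take at most $s+2$ values. Define $z_i=\mu_i+(\mu_i'-\mu_i)/\varepsilon$. Then $z_i\in[0,U_i]$, by (9) if $\mu_i>0$, and because $z_i=0$ otherwise. We have

$$\big(\mu_i'+(1-\varepsilon)\Delta,\ \mu_i'\big)=(1-\varepsilon)\,(\mu_i+\Delta,\ \mu_i)+\varepsilon\,(z_i,z_i).$$

By joint convexity, $T\,\mathrm{kl}_i$ at this point is at most $(1-\varepsilon)c$. This is at most $c-s$, because $\varepsilon\ge1/(2s)$.

By the pigeonhole principle, there are a set $G'\subseteq G$ with $|G'|\ge|G|/(s+2)$ and numbers $\mu\ge0$ and $y=\mu+(\Gamma-W)/T$ such that

$$y\le U_i,\qquad T\,\mathrm{kl}_i(y,\mu)\le c-s\qquad(i\in G').\tag{10}$$

Finiteness of the divergence implies $\mu>L_i$ for these experts.

**Part II: Bound the upper tail of one expert.** Fix $i\in G'$, and let $\nu=y-3W/(2T)\in(\mu,y)$. Let $X$ be the sum of $T$ independent rewards of expert $i$, and let

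$$E=\{Ty-3W\le X\le Ty\}.$$

Under $P_{i,\nu}^{\otimes T}$, the variance of $X$ is $Tv_i(\nu)\le W^2$ by (8). Chebyshev's inequality gives $P_{i,\nu}^{\otimes T}(E)\ge5/9$.

Let $\phi$ be the affine function that equals $\ln(dP_{i,\nu}/dP_{i,\mu})$ on $\{L_i,U_i\}$. It is increasing because $\nu>\mu$. On $E$, the log-likelihood ratio of the whole sample is therefore

$$T\phi(X/T)\le T\phi(y)=T\,\mathrm{kl}_i(y,\mu)-T\,\mathrm{kl}_i(y,\nu)\le c-s,$$

where the last step uses (10). Since $Ty-3W=T\mu+\Gamma-4W$, we obtain

$$P_{i,\mu}^{\otimes T}\big(X\ge T\mu+\Gamma-4W\big)\ge\tfrac59e^{s-c}.\tag{11}$$

**Part III: Construct the adversary.** Give the experts $i\in G'$ rewards with law $P_{i,\mu}$, independently across experts and rounds. Give expert 1 the constant reward $\mu\in[0,U_1]$, and give all other experts their lower bounds. Every mean is at most $\mu$, and the best total reward is always at least $T\mu$.

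Since $c>12$, we have $|G|=e^c-1\ge0.9e^c$. By (11), the probability that no expert in $G'$ reaches $T\mu+\Gamma-4W$ is at most

$$\exp\Big(-\frac{e^s}{2(s+2)}\Big)\le2(s+2)e^{-s-1},$$

where we used $e^{-z}\le1/(ez)$ for $z>0$. Combining (7) with $0<\Gamma-4W\le(2s-4)W$ gives

$$V_T\ge\Gamma-4W-4(s^2-4)e^{-s-1}W\ge\Gamma-4W-16e^{-3}W\ge\Gamma-5W.$$

The middle step uses $s^2e^{-s}\le4e^{-2}$. ∎

### A.8 Proofs of the corollaries

*Corollary 1.* By Theorems 2 and 3,

$$H+\Gamma+4W\le2V_T+9W\le38V_T.$$

Since $W\le2.5\Gamma$, we get $V_T\asymp H+\Gamma$, and Lemma 1 gives the formula in (a).

For (b), use $\Gamma-5W\le V_T\le\Gamma+H+4W$ in the first case, and $H\le V_T\le H+11\Gamma$ in the second. Both upper bounds also hold for the regret of Clear.

For (c), let $\Phi_T$ be the right-hand side of the formula in (a). It is nondecreasing in $T$ and satisfies $\Phi_{2T}\ge\sqrt2\,\Phi_T$. Every epoch begun by time $T$ has length $2^j\le T$, and Theorem 1 also covers an unfinished epoch. The total regret is thus $O(\sum_{2^j\le T}\Phi_{2^j})=O(\Phi_T)=O(V_T)$. ∎

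*Corollary 2.* The choice of $\mu$ in §A.1(b) shows that $\sigma_i^2\ge A_iB_i/4$, which gives the bound on $W$. The asymptotic formula for $H$ follows from the central limit theorem, since $S^{(1)}_T/\sqrt T$ has constant second moment $A_1B_1$ and is therefore uniformly integrable.

By (5), $\rho_i(c)\le\sigma_i\sqrt{2Tc}$. The point $\mu=\max\{\ell,(L_i+U_i)/2\}$ lies in $(L_i,U_i)$ and has $v_i(\mu)=\sigma_i^2$. At this point, (5) gives $\mathrm{kl}_i(\mu+\Delta,\mu)\sim\Delta^2/(2\sigma_i^2)$ as $\Delta\to0$. Hence $\rho_i(c)\sim\sigma_i\sqrt{2Tc}$ for fixed $c>0$. There are finitely many sets $G$, and among those of size $k-1$ the largest value of $\min_{i\in G}\sigma_i$ is $\sigma_{(k)}$. ∎

*Corollary 3.* Here $A_1=U_2$ and $B_1=U_1$, while $A_i=B_i=U_i$ and $\sigma_i=U_i/2$ for $i\ge2$. The first claim is Corollary 1(a). The second follows from Theorem 1, using $H\le\frac12\sqrt{U_1U_2T}$, $W=U_2\sqrt T$ and $\rho_i(c)\le U_i\sqrt{Tc/2}$. ∎
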